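# An inertial viscosity method for split generalized mixed equilibrium problems with finitely many hierarchical levels, and the number of limits they require

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the common solutions of a split generalized mixed equilibrium problem and finitely many fixed point problems in a real Hilbert space $H_1$. We select among them by $k$ successive hierarchical fixed point problems for Lipschitz pseudocontractions, and assume that the final solution set is nonempty. For $k=1$, Batra et al. obtained strong convergence of an inertial viscosity method under a hypothesis on its own iterates. With a different choice of parameters, we avoid that hypothesis and treat every $k$. If all levels below the last satisfy Hölder error bounds, with unknown constants and exponents, the iterates converge strongly to the viscosity solution. If no error bound is assumed at $s$ designated levels, the method yields this solution through $s+1$ successive strong limits. We then determine how many limits are necessary. For nonexpansive selection mappings and constraints contained in the unit ball, the least number attainable by a deterministic method that evaluates the data to arbitrary finite accuracy is exactly $\min\{s+1,\dim H_1\}$. With exact evaluations it is still $s+1$, provided that $\dim H_1\ge s+2$.

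**Keywords:** hierarchical fixed point; split equilibrium problem; viscosity approximation; error bound; iterated limits

**Mathematics Subject Classification:** 47H09, 47J25, 65J15, 03E15

## 1. Introduction

Let $Q_1,Q_2$ be nonempty closed convex subsets of real Hilbert spaces $H_1,H_2$. Given $F_i:Q_i\times Q_i\to\mathbb R$, $g_i:H_i\to H_i$ and $\psi_i:Q_i\to\mathbb R$, the generalized mixed equilibrium problem [2] asks for $\xi\in Q_i$ with

$$F_i(\xi,z)+\langle g_i\xi,z-\xi\rangle+\psi_i(z)-\psi_i(\xi)\ge0\quad\text{for all }z\in Q_i.\tag{1.1}$$

Denote its solution set by $\mathrm{GMEP}_i$. For a bounded linear operator $D:H_1\to H_2$, the split problem has the solution set $\Theta=\mathrm{GMEP}_1\cap D^{-1}(\mathrm{GMEP}_2)$. We also write

$$\mathrm{VI}(G,Q)=\{x\in Q:\langle Gx,z-x\rangle\ge0\text{ for all }z\in Q\}.$$

The hierarchical fixed point problem of Moudafi and Maingé [3], for a nonexpansive mapping $U$ relative to mappings $U_1,\dots,U_N$, has the solution set $\Omega=\mathrm{VI}(I-U,\bigcap_i\mathrm{Fix}(U_i))$.

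In 2007, Moudafi [4] studied a Krasnosel'skii–Mann iteration for the hierarchical problem, assuming that the steps of the generated sequence are small relative to the weight of $U$. Kazmi et al. [5] and Kim and Majee [6] combined such iterations with split equilibrium problems. In 2024, Batra et al. [1] added nonexpansive mappings $S_1,\dots,S_M$ and sought a point of

$$\Gamma=\Omega\cap\Theta\cap\bigcap_j\mathrm{Fix}(S_j).$$

Their method computes $u_n$ from $\chi_n$ by an inertial step and a split resolvent step, and then sets

$$\begin{cases}t_n=(1-\varphi_n)u_n+\varphi_n[\sigma_nUu_n+(1-\sigma_n)U_N^n\cdots U_1^nu_n],\\ \chi_{n+1}=\omega_n\gamma h(K_n\chi_n)+\rho_n\chi_n+[(1-\rho_n)I-\omega_nA]K_nt_n.\end{cases}\tag{1.2}$$

Here $K_n$ is the $K$-mapping of [7]; the remaining notation is recalled in Section 3. Their Theorem 3.3 asserts strong convergence to the fixed point of $P_\Gamma(I+\gamma h-A)$ under conditions that include

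$$\sum_n\sigma_n<\infty,\qquad \lim_{n\to\infty}\frac{\|t_n-u_n\|}{\sigma_n\varphi_n}=0.\tag{1.3}$$

The second condition concerns the iterates, and it can fail for a one-dimensional affine problem (Example 5.1).

Other results restrict the problem instead of the iterates. Cabot [8] used slowly vanishing weights for hierarchical convex minimization in finite dimension. Xu [9] proved strong convergence for one hierarchical level under a Hölder error bound whose exponent enters the parameter conditions. More recently, Boţ et al. [10] obtained weak convergence for bilevel problems under an Attouch–Czarnecki type condition, and Qu et al. [11] obtained the least-norm solution of a constrained inclusion under a constraint qualification. A different approach, going back to [3], lets two parameters vanish one after the other. On the negative side, Zhang et al. [12] showed that zero-respecting first-order methods cannot guarantee an approximation of the optimal value of a convex bilevel problem within a prescribed number of steps.

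We study a hierarchy of arbitrary finite depth. Given mappings $V_1,\dots,V_k$, put

$$\Gamma_0=\Theta\cap\bigcap_i\mathrm{Fix}(U_i)\cap\bigcap_j\mathrm{Fix}(S_j),\qquad \Gamma_l=\mathrm{VI}(I-V_l,\Gamma_{l-1})\quad(1\le l\le k).\tag{1.4}$$

The aim is to find the viscosity solution

$$\varrho\in\mathrm{VI}(A-\gamma h,\Gamma_k).\tag{1.5}$$

If $k=1$, $V_1=U$ and $\Gamma\ne\emptyset$, then $\Gamma_1=\Gamma$ by Lemma 2.3, so this is the problem of [1].

**Remark 1.1.** Assume that $\Gamma_k\neq\emptyset$ and that each $I-V_l$ is monotone and Lipschitz. Our contributions are the following.

1) If levels $0,\dots,k-1$ satisfy Hölder error bounds, an extension of (1.2) converges strongly to $\varrho$. Its parameters do not depend on the bounds, and no condition such as the limit in (1.3) is imposed.

2) If no error bound is assumed at $s$ designated levels, the same method reaches $\varrho$ through $s+1$ successive strong limits. For $s=k$, no error bound is needed at all (Theorem 3.3).

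3) For nonexpansive $V_l$ and $Q_1$ the unit ball, we find the least number of limits over all deterministic methods. It is $\min\{s+1,\dim H_1\}$ for approximate evaluations, and $s+1$ for exact evaluations when $\dim H_1\ge s+2$. The lower bounds hold even if weak limits and arbitrary points of $\Gamma_k$ are accepted (Theorem 3.7).

Counting limits is the idea behind Hansen's solvability complexity index [13]. Colbrook and Hansen [14] used the Borel hierarchy to bound this index from below for spectral problems. We also borrow the realization of convex sets as fixed point sets from Neumann [15], and the resisting oracle technique from Nemirovski and Yudin [16].

Section 2 collects the tools, and Section 3 contains the algorithm and both theorems. Section 4 gives an application to compressed sensing, and Section 5 gives two examples.

## 2. Preliminaries

In this section $H$ is a real Hilbert space and $Q\subset H$ is nonempty, closed and convex.

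**Definition 2.1.** A mapping $G:H\to H$ is *monotone*, *$\mu$-strongly monotone*, or *$\alpha$-inverse strongly monotone* ($\alpha$-ism) if $\langle Gx-Gy,x-y\rangle$ is always at least $0$, $\mu\|x-y\|^2$, or $\alpha\|Gx-Gy\|^2$, respectively, where $\mu,\alpha>0$. A mapping $T$ is *pseudocontractive* if $I-T$ is monotone. It is *$\kappa$-strictly pseudocontractive*, for $\kappa\in[0,1)$, if $\kappa I+(1-\kappa)T$ is nonexpansive.

We use the following standard facts; see [17].

- A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$ (Kirszbraun).
- If $T$ is nonexpansive, then $I-T$ is $\frac12$-ism. If also $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$ (demiclosedness).
- If countably many nonexpansive mappings have a common fixed point, a convex combination of them with positive weights fixes exactly their common fixed points.
- If $G$ is monotone and Lipschitz, then $\mathrm{VI}(G,Q)=\{x\in Q:\langle Gz,z-x\rangle\ge0\text{ for all }z\in Q\}$ (Minty). This set is closed and convex, and it is nonempty if $Q$ is bounded. If $G$ is strongly monotone, it consists of one point, with which we identify it.

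**Assumption 1.** The bifunction $F:Q\times Q\to\mathbb R$ satisfies, for all $x,y,z\in Q$:

1) $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$;

2) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

3) $F(x,\cdot)$ is convex and lower semicontinuous.

If $\psi:Q\to\mathbb R$ is convex and lower semicontinuous, then $F(x,z)+\psi(z)-\psi(x)$ also satisfies Assumption 1. By [18, Lemma 2.12], for $r>0$ and $x\in H$ there is a unique $y=T_rx\in Q$ with

$$F(y,z)+\psi(z)-\psi(y)+r^{-1}\langle z-y,y-x\rangle\ge0\quad\text{for all }z\in Q,$$

and $T_r$ is firmly nonexpansive. For $g:H\to H$, put $J_r=T_r(I-rg)$. The fixed points of $J_r$ are the solutions of the corresponding problem (1.1).

**Lemma 2.2.**

1) For $r,r'>0$, we have $\|x-J_rx\|\le(1+r/r')\|x-J_{r'}x\|$.

2) If $g$ is $\alpha$-ism and $r<2\alpha$, then $J_r$ is nonexpansive, and for $p\in\mathrm{Fix}(J_r)$,
$$\|J_rx-p\|^2\le\|x-p\|^2-\Big(1-\frac r{2\alpha}\Big)\|x-J_rx\|^2.$$

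*Proof.* Put $u=x-J_rx$ and $u'=x-J_{r'}x$. Adding the two defining inequalities gives $\langle u-u',u/r-u'/r'\rangle\le0$. Hence $\|u\|^2/r\le(1/r+1/r')\|u\|\|u'\|$, which is 1).

In 2), both $T_r$ and $I-rg$ are nonexpansive. With $v=r(gx-gp)$, firm nonexpansiveness gives
$$\|J_rx-p\|^2\le\|x-p\|^2-(2\alpha/r-1)\|v\|^2-\|u-v\|^2.$$
Maximizing the right side over $v$ proves the inequality. □

**Lemma 2.3.** Let $G$ be ism and $p\in\mathrm{VI}(G,Q)$. Then
$$\mathrm{VI}(G,Q)=\{x\in Q:Gx=Gp,\ \langle Gp,x-p\rangle=0\}.$$
Consequently, if a closed convex set $Q'\subset Q$ meets $\mathrm{VI}(G,Q)$, then $\mathrm{VI}(G,Q')=Q'\cap\mathrm{VI}(G,Q)$.

*Proof.* A solution $x$ satisfies $\langle Gx,x-p\rangle\le0\le\langle Gp,x-p\rangle$. Since $G$ is ism, $Gx=Gp$ and both products vanish. The reverse inclusion is immediate. For the last assertion, apply the formula to $Q$ and $Q'$ with the same $p$. □

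**Lemma 2.4.** Let $T$ be nonexpansive, $Tp=p$, $e=\|x-Tx\|$ and $x'=p+t(x-p)$ with $t\in[0,1]$. Then
$$\|x'-Tx'\|^2\le2\|x'-p\|e+e^2.$$

*Proof.* With $d=\|x-p\|$, we have
$$\|Tx'-x'\|^2=(1-t)\|Tx'-p\|^2+t\|Tx'-x\|^2-t(1-t)d^2.$$
Inserting $\|Tx'-p\|\le td$ and $\|Tx'-x\|\le(1-t)d+e$ gives the bound $2t(1-t)de+te^2$. □

The first part of the next lemma is Browder's regularization principle [19]. The second part allows the modulus of strong monotonicity to vanish.

**Lemma 2.5.** Let $G$ be monotone and Lipschitz, with $Q'=\mathrm{VI}(G,Q)\ne\emptyset$.

1) If $\Phi$ is strongly monotone and Lipschitz, then $\mathrm{VI}(G+t\Phi,Q)\to\mathrm{VI}(\Phi,Q')$ strongly as $t\downarrow0$.

2) Suppose that on each bounded subset of $Q$ we have $\mathrm{dist}(x,Q')\le c\|x-P_Q(x-Gx)\|^\theta$ for some $c,\theta>0$. Let $\Phi_n$ be $\nu_n$-strongly monotone. Assume that the Lipschitz constants of $\Phi_n$, the vectors $\Phi_n0$ and the points $\bar x_n=\mathrm{VI}(\Phi_n,Q')$ are bounded. If $t_n>0$ and $t_n^\theta/\nu_n\to0$ for every $\theta>0$, then
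$$\|\mathrm{VI}(G+t_n\Phi_n,Q)-\bar x_n\|\to0.$$

*Proof.* Let $\Phi$ have modulus $\nu$, and put $x_t=\mathrm{VI}(G+t\Phi,Q)$ and $\bar x=\mathrm{VI}(\Phi,Q')$. Since $\langle Gx_t,x_t-\bar x\rangle\ge0$, we have $\langle\Phi x_t,x_t-\bar x\rangle\le0$. Therefore

$$\nu\|x_t-\bar x\|^2\le\langle\Phi\bar x,\bar x-x_t\rangle\le\|\Phi\bar x\|\,\mathrm{dist}(x_t,Q').\tag{2.1}$$

In particular, $x_t$ is bounded. For $z\in Q$ we have $\langle Gz,z-x_t\rangle\ge-t\langle\Phi x_t,z-x_t\rangle$. Thus all weak cluster points as $t\downarrow0$ lie in $Q'$, and the first inequality in (2.1) proves 1). The path is continuous on $(0,\infty)$, because $t\nu\|x_t-x_{t'}\|\le|t-t'|\,\|\Phi x_{t'}\|$.

For 2), let $x_{n,t}$ be the path for $\Phi_n$. It satisfies $\|x_{n,t}-P_Q(x_{n,t}-Gx_{n,t})\|\le t\|\Phi_nx_{n,t}\|$. By (2.1), there are $C,\theta>0$, independent of $n$, such that
$$0<t\le t_n\ \text{ and }\ \|x_{n,t}-\bar x_n\|\le1\quad\Longrightarrow\quad\|x_{n,t}-\bar x_n\|^2\le Ct_n^\theta/\nu_n.$$
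For large $n$ the last bound is less than $1$. The path is continuous and tends to $\bar x_n$ as $t\downarrow0$, so it stays in the unit ball about $\bar x_n$ for $t\le t_n$. Hence the bound holds at $t=t_n$. □

**Lemma 2.6.** Let $a_n,\lambda_n\ge0$, $\sum\lambda_n<\infty$, $0<w_n\to0$ and $\sum w_n=\infty$. If
$$a_{n+1}\le(1-2w_n)a_n+(o(w_n)+\lambda_n)(1+a_n),$$
then $a_n\to0$.

*Proof.* For large $n$, we have $a_{n+1}\le(1+2\lambda_n)(1-w_n)a_n+o(w_n)+\lambda_n$. Thus $a_n'=a_n/\prod_{i<n}(1+2\lambda_i)$ satisfies $a'_{n+1}\le(1-w_n)a'_n+o(w_n)+\lambda_n$. This implies $a'_n\to0$ by [20, Lemma 2.5], and the product is bounded. □

In a separable metrizable space, $\Sigma^0_1$ denotes the open sets, $\Pi^0_t$ the complements of $\Sigma^0_t$ sets, and $\Sigma^0_{t+1}$ the countable unions of $\Pi^0_t$ sets. We say that a mapping is of *class $t$* if the preimages of open sets are $\Sigma^0_{t+1}$. A composition of mappings of classes $t$ and $t'$ is of class $t+t'$. Let $X=\{0,1\}^{\mathbb N}$ be the Cantor space.

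**Lemma 2.7.** [21, 22.15, 22.16, 24.3 and 24.10] Let $t\ge0$ be an integer.

1) A mapping from a separable metrizable space to $\mathbb R^d$ is of class $t$ if and only if it is a $t$-fold iterated pointwise limit of continuous mappings.

2) Any two $\Sigma^0_{t+1}$ subsets of $X$ have respective $\Sigma^0_{t+1}$ subsets that are disjoint and have the same union.

3) Any two disjoint $\Pi^0_{t+1}$ subsets of $X$ are separated by a set that is both $\Sigma^0_{t+1}$ and $\Pi^0_{t+1}$. Some pair $E_0,E_1$ of disjoint $\Sigma^0_{t+1}$ subsets of $X$ cannot be so separated.

For this last pair, no function $f:X\to\mathbb R$ of class $t$ equals $0$ on $E_0$ and $1$ on $E_1$. Indeed, $f^{-1}(0)$ and $f^{-1}(1)$ would be disjoint $\Pi^0_{t+1}$ sets.

## 3. Main results

We make the following standing assumptions, with $N,M,k\ge1$.

- $F_1,F_2$ satisfy Assumption 1, $\psi_1,\psi_2$ are convex and lower semicontinuous, and $g_i$ is $\alpha_i$-ism. The associated mappings of Lemma 2.2 are denoted by $J_{1,r}$ and $J_{2,r}$.
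- On $H_1$, each $U_i$ is $\mu_i$-strictly pseudocontractive, each $S_j$ is nonexpansive, and each $V_l$ is a Lipschitz pseudocontraction.
- $h:H_1\to H_1$ is a $\nu$-contraction, and $A$ is bounded and linear with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$. Moreover, $\gamma>0$ and $\mu:=\bar\gamma-\gamma\nu>0$.

Put $G_l=I-V_l$ for $1\le l\le k$, and $G_{k+1}=A-\gamma h$. The last mapping is $\mu$-strongly monotone and Lipschitz, so (1.5) has a unique solution when $\Gamma_k\ne\emptyset$.

The mappings are defined on the whole space because the iterates may leave $Q_1$. Data given only on $Q_1,Q_2$, as in [1], extend without changing the solution sets: compose $S_j$, $U$, $h$ and $\mu_iI+(1-\mu_i)U_i$ with $P_{Q_1}$, and extend $I-2\alpha_ig_i$ by Kirszbraun's theorem.

**Assumption 2.** We have $\delta>0$, $\delta\|D\|^2<1$, $\lambda_n\ge0$ and $\sum\lambda_n<\infty$. Each of the following sequences stays in a compact subset of the indicated interval:
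$$r_n\in(0,2\min\{\alpha_1,\alpha_2\}),\quad\zeta_n^i\in[\mu_i,1),\quad\kappa_n^i,\eta_{n,j}\in(0,1),\quad\varphi_n\in(0,1],\quad\rho_n\in[0,1).$$

Define the nonexpansive mappings
$$W_i^n=P_{Q_1}(\zeta_n^iI+(1-\zeta_n^i)U_i),\qquad U_i^n=(1-\kappa_n^i)I+\kappa_n^iW_i^n,$$
$$K_n=\big((1-\eta_{n,M})I+\eta_{n,M}S_M\big)\cdots\big((1-\eta_{n,1})I+\eta_{n,1}S_1\big).$$
When $\Gamma_0\neq\emptyset$, Lemma 2.3 gives $\mathrm{Fix}(W_i^n)=\mathrm{VI}(I-U_i,Q_1)=Q_1\cap\mathrm{Fix}(U_i)$. The residuals of the levels are
$$R_0(x)=\|x-J_{1,r_1}x\|+\|Dx-J_{2,r_1}Dx\|+\sum_i\|x-W_i^1x\|+\sum_j\|x-S_jx\|,$$
$$R_l(x)=\|x-P_{\Gamma_{l-1}}V_lx\|\qquad(1\le l\le k).$$
The zero set of $R_l$ is $\Gamma_l$. Put $\Gamma_{-1}=H_1$. We call level $l$ *regular* if, for every bounded $B\subset\Gamma_{l-1}$, there are $c,\theta>0$ with

$$\mathrm{dist}(x,\Gamma_l)\le cR_l(x)^\theta\quad\text{for all }x\in B.\tag{3.1}$$

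This is a form of the bounded Hölder regularity of Borwein et al. [22].

Fix a set $\mathcal I=\{l_1<\dots<l_s\}\subset\{0,\dots,k-1\}$, possibly empty. These are the levels at which regularity will not be assumed.

**Algorithm 3.1.** Choose $\chi_0,\chi_1\in H_1$, positive integers $m_1,\dots,m_s$, constants $0<\theta_1\le\theta_2<1$, and numbers $\sigma_n$ with $(n+1)^{-\theta_2}\le\sigma_n\le(n+1)^{-\theta_1}$. For $n=1,2,\dots$, perform the following steps.

*Step 1:* Put $b_{n,0}=n$ and, for $0\le l<k$,
$$b_{n,l+1}=\begin{cases}m_i&\text{if }l=l_i\in\mathcal I,\\1+\log b_{n,l}&\text{if }l\notin\mathcal I.\end{cases}$$
Set
$$V^n=I-\sum_{l=1}^k\frac{G_l}{b_{n,1}\cdots b_{n,l-1}},\qquad\beta_n=(1-\rho_n)\varphi_n\sigma_n,\qquad\omega_n=\frac{\beta_n}{b_{n,1}\cdots b_{n,k}}.$$

*Step 2:* Choose $\tau_n\ge0$ with $\tau_n\|\chi_n-\chi_{n-1}\|\le\lambda_n$, and compute
$$w_n=\chi_n+\tau_n(\chi_n-\chi_{n-1}),\qquad y_n=J_{1,r_n}w_n,\qquad u_n=y_n-\delta D^*(I-J_{2,r_n})Dy_n.$$

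*Step 3:* Compute
$$t_n=(1-\varphi_n)u_n+\varphi_n[\sigma_nV^nu_n+(1-\sigma_n)U_N^n\cdots U_1^nu_n],$$
$$\chi_{n+1}=\omega_n\gamma h(K_n\chi_n)+\rho_n\chi_n+[(1-\rho_n)I-\omega_nA]K_nt_n.$$

**Remark 3.2.** Superscripts $n$ are indices, and empty products equal $1$. For $k=1$ we have $V^n=V_1$, so Steps 2 and 3 are the recursion of [1]. No projection onto any $\Gamma_l$ is computed.

**Theorem 3.3.** *Let the standing assumptions and Assumption 2 hold. Suppose that $\Gamma_k\ne\emptyset$ and that every level in $\{0,\dots,k-1\}\setminus\mathcal I$ is regular. Then*
$$\lim_{m_s\to\infty}\cdots\lim_{m_1\to\infty}\ \lim_{n\to\infty}\chi_n=\varrho,$$
*and each of these limits exists in norm. In particular, $\chi_n\to\varrho$ strongly if $\mathcal I=\emptyset$.*

*Proof.* The argument consists of five claims. Except in Claim 2, the integers $m_i$ are fixed.

**Claim 1:** Let $p$ range over a bounded subset of $\Gamma_0$, and put $d=\|\chi_n-p\|$. There are $c_0,C>0$, independent of $n$ and $p$, such that

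$$\begin{aligned}\|\chi_{n+1}-p\|^2\le{}&d^2-c_0R_0(\chi_n)^2-2\langle\beta_n(I-V^n)\chi_n+\omega_nG_{k+1}\chi_n,\chi_n-p\rangle\\&+C(\lambda_n+\sigma_n^2+\omega_n^2)(1+d^2).\end{aligned}\tag{3.2}$$

This holds for arbitrary $\sigma_n,\omega_n\in(0,1)$.

Put $v_0=u_n$, $v_i=U_i^nv_{i-1}$ and $\bar t=(1-\varphi_n)u_n+\varphi_nv_N$. Put also $z_0=t_n$ and $z_j=(1-\eta_{n,j})z_{j-1}+\eta_{n,j}S_jz_{j-1}$, so that $z_M=K_nt_n$. Let
$$E=\|w_n-y_n\|+\|(I-J_{2,r_n})Dy_n\|+\sum_i\|v_{i-1}-W_i^nv_{i-1}\|+\sum_j\|z_{j-1}-S_jz_{j-1}\|.$$
Since $I-J_{2,r_n}$ is $\frac12$-ism and vanishes at $Dp$,

$$\|u_n-p\|^2\le\|y_n-p\|^2-\delta(1-\delta\|D\|^2)\|(I-J_{2,r_n})Dy_n\|^2.\tag{3.3}$$

For a nonexpansive $T$ fixing $p$ and $\kappa\in(0,1)$, we also have
$$\|(1-\kappa)x+\kappa Tx-p\|^2\le\|x-p\|^2-\kappa(1-\kappa)\|x-Tx\|^2.$$
Combine these inequalities with Lemma 2.2(2), convexity of the squared norm and Assumption 2. For some $c>0$, they give

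$$\|K_nt_n-p\|^2\le\|w_n-p\|^2-cE^2+\|t_n-p\|^2-\|\bar t-p\|^2.\tag{3.4}$$

Write $L=1+d$. The mappings $V^n$ are uniformly Lipschitz and $V^n0$ is bounded. Hence $E$ and all the points above are $O(L)$. Furthermore,
$$\|w_n-p\|^2\le d^2+O(\lambda_nL),\qquad t_n-\bar t=\varphi_n\sigma_n(V^nu_n-v_N)=O(\sigma_nL).$$
Put $\Delta=\lambda_n+E+\sigma_nL$. The points $w_n,y_n,v_i,\bar t,z_j$ lie within $O(\Delta)$ of $\chi_n$. So does $K_n\chi_n$, because $\|K_n\chi_n-K_nt_n\|\le\|\chi_n-t_n\|$. It follows that

$$\begin{aligned}\|t_n-p\|^2-\|\bar t-p\|^2&=\langle t_n-\bar t,t_n+\bar t-2p\rangle\\&=-2\varphi_n\sigma_n\langle(I-V^n)\chi_n,\chi_n-p\rangle+O(\sigma_nL\Delta).\end{aligned}\tag{3.5}$$

Similarly, $\chi_{n+1}=\rho_n\chi_n+(1-\rho_n)K_nt_n-\omega_n(G_{k+1}\chi_n+O(\Delta))$. Thus

$$\begin{aligned}\|\chi_{n+1}-p\|^2\le{}&\rho_nd^2+(1-\rho_n)\|K_nt_n-p\|^2-2\omega_n\langle G_{k+1}\chi_n,\chi_n-p\rangle\\&+O(\omega_nL\Delta+\omega_n^2L^2).\end{aligned}\tag{3.6}$$

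Insert (3.4) and (3.5) into (3.6). By Young's inequality, the term $O((\sigma_n+\omega_n)LE)$ is absorbed by half of the negative term in $E^2$, at the cost of $O((\sigma_n^2+\omega_n^2)L^2)$. This gives (3.2) with $E$ in place of $R_0(\chi_n)$.

Finally, Lemma 2.2(1) compares the residuals for different parameters. It also applies to $W_i^n$, with $F=\psi=0$, $g=I-U_i$ and $r=1-\zeta_n^i$. Since the residuals are Lipschitz, $R_0(\chi_n)=O(\Delta)$. Hence $R_0(\chi_n)^2=O(E^2+\lambda_n+\sigma_n^2L^2)$, and (3.2) follows.

For the next claim, let $b=(b_1,\dots,b_k)\in[1,\infty)^k$ and define
$$\Phi_{k+1}=G_{k+1},\qquad\Phi_l=G_l+b_l^{-1}\Phi_{l+1},\qquad x_l=\mathrm{VI}(\Phi_l,\Gamma_{l-1}).$$
The mapping $\Phi_l$ is strongly monotone with modulus $\mu/(b_l\cdots b_k)$. Its Lipschitz constant and $\Phi_l0$ are bounded independently of $b$.

Take $b_l=b_{n,l}$, and put $m_0=n$, $l_0=0$, $l_{s+1}=k$ and $q_i=x_{l_i+1}$. Then $q_i$ depends only on $m_i,\dots,m_s$, and $q_{s+1}=\varrho$.

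**Claim 2:** For $0\le i\le s$, we have $q_i\to q_{i+1}$ as $m_i\to\infty$ with $m_{i+1},\dots,m_s$ fixed.

If $i=0$ and $l_1=0$, then $q_0=q_1$. Otherwise $b_l\to\infty$ for $l_i<l\le l_{i+1}$, while the $b_l$ with $l>l_{i+1}$ stay fixed. We show by downward induction that $x_l\to q_{i+1}$ for $l_i<l\le l_{i+1}$.

For $l=l_{i+1}$, the mapping $\Phi_{l+1}$ is fixed and Lemma 2.5(1) applies. Now let $l_i<l<l_{i+1}$. Then level $l$ is regular, and each of $b_{l+1},\dots,b_k$ is either fixed or at most $1+\log b_l$. The modulus of $\Phi_{l+1}$ is therefore at least a constant multiple of $(1+\log b_l)^{-k}$. The points $x_{l+1}$ converge by the induction hypothesis. Lemma 2.5(2), with $t=1/b_l$, gives $\|x_l-x_{l+1}\|\to0$, which completes the induction.

From now on, write $\Psi_n$ for $\Phi_1$ at step $n$, $\nu_n=\mu/(b_{n,1}\cdots b_{n,k})$ for its modulus, and $p_n=\mathrm{VI}(\Psi_n,\Gamma_0)$. By Claim 2, $p_n\to q_1$. The definitions give

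$$\beta_n(I-V^n)+\omega_nG_{k+1}=\beta_n\Psi_n,\qquad\beta_n\nu_n=\mu\omega_n,\qquad\nu_n\ge c(1+\log n)^{-k}.\tag{3.7}$$

In particular, $\omega_n\to0$, $\sum\omega_n=\infty$ and $\sigma_n^{3/2}=o(\omega_n)$.

**Claim 3:** $\|p_{n+1}-p_n\|=o(\omega_n)$.

For $l\ge1$ we have $|b_{n+1,l}-b_{n,l}|\le1/n$. Adding the variational inequalities for $p_n$ and $p_{n+1}$ yields
$$\nu_n\|p_{n+1}-p_n\|\le\|(\Psi_{n+1}-\Psi_n)p_{n+1}\|=O(1/n).$$
Thus $\|p_{n+1}-p_n\|/\omega_n=O(n^{\theta_2-1}(1+\log n)^{2k})\to0$.

**Claim 4:** With $d_n=\|\chi_n-p_n\|$,

$$2\beta_n\langle\Psi_np_n,p_n-\chi_n\rangle\le c_0R_0(\chi_n)^2+o(\omega_n)(1+d_n^2).\tag{3.8}$$

The vectors $\Psi_np_n$ are bounded. If $R_0(\chi_n)>\sigma_n^{1/4}$, the left side is at most
$$C\sigma_n^{3/4}d_nR_0(\chi_n)\le c_0R_0(\chi_n)^2+C'\sigma_n^{3/2}d_n^2,$$
as required.

Suppose that $R_0(\chi_n)\le\sigma_n^{1/4}$, and put $x'=p_n+(\chi_n-p_n)/\max\{1,d_n\}$. Lemma 2.4, applied to each term of $R_0$, gives $R_0(x')\le C_1\sigma_n^{1/8}$ for a fixed $C_1$. Hence the left side of (3.8) is at most $2\beta_n\xi_n(1+d_n)$, where
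$$\xi_n=\sup\{\langle\Psi_np_n,p_n-x\rangle:\|x-p_n\|\le1,\ R_0(x)\le C_1\sigma_n^{1/8}\}\ge0.$$
By (3.7), it suffices to show that $\xi_n=o(\nu_n)$.

If $0\notin\mathcal I$, use $\langle\Psi_np_n,p_n-x\rangle\le\|\Psi_np_n\|\,\mathrm{dist}(x,\Gamma_0)$ and (3.1). They give $\xi_n=O(\sigma_n^{\theta/8})=o(\nu_n)$.

If $0\in\mathcal I$, then $\Psi_n$, $p_n$ and $\nu_n$ do not depend on $n$. By demiclosedness, a bounded sequence along which $R_0\to0$ has all its weak cluster points in $\Gamma_0$. The variational inequality for $p_n$ then gives $\xi_n\to0$.

**Claim 5:** $\chi_n\to q_1$.

Apply (3.2) with $p=p_n$, and use (3.7), strong monotonicity and (3.8). We obtain
$$\|\chi_{n+1}-p_n\|^2\le(1-2\mu\omega_n)d_n^2+(o(\omega_n)+C\lambda_n)(1+d_n^2).$$
By Claim 3, an estimate of the same form holds for $d_{n+1}^2$. Lemma 2.6 gives $d_n\to0$, so $\chi_n\to q_1$. Claim 2 supplies the remaining $s$ limits. □

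**Corollary 3.4.** *Under the standing assumptions and Assumption 2, let $H_1,H_2$ be finite-dimensional and $\Gamma_k\ne\emptyset$. Suppose that $Q_i,F_i,\psi_i,g_i,U_i,S_j,V_l$ are semialgebraic. Then Algorithm 3.1 with $\mathcal I=\emptyset$ converges to $\varrho$.*

*Proof.* We argue as in [22]. By the Tarski–Seidenberg theorem, the sets $\Gamma_l$ and the continuous functions $R_l$ and $\mathrm{dist}(\cdot,\Gamma_l)$ are semialgebraic. The two functions have the same zeros. The Łojasiewicz inequality [23, Corollary 2.6.7] therefore gives (3.1) on every closed ball. □

The next corollary identifies the limit for the summable weights used in [1]. The analogous distinction between summable and nonsummable weights in minimization appears in [8].

**Corollary 3.5.** *Under the standing assumptions and Assumption 2, let $k=1$, let $V_1=U$ be nonexpansive and let $\Gamma\ne\emptyset$. Run Steps 2 and 3 with any $\sigma_n,\omega_n\in(0,1)$ satisfying $\sum\sigma_n<\infty$, $\omega_n\to0$ and $\sum\omega_n=\infty$. Then $\chi_n\to q=\mathrm{VI}(A-\gamma h,\Gamma_0)$, independently of $U$. In particular, $\chi_n\to\varrho$ if and only if $q\in\Gamma$.*

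*Proof.* Take $p=q$ in (3.2). The term containing $\beta_n$ is $O(\sigma_n)(1+d^2)$ and joins the summable errors. Repeat Claims 4 and 5 in the constant case $p_n=q$, $\Psi_n=A-\gamma h$, with $\omega_n$ in place of both $\beta_n$ and $\sigma_n$. This gives $\chi_n\to q$. Since $\Gamma\subset\Gamma_0$, we have $q=\varrho$ exactly when $q\in\Gamma$. □

We now ask whether another method could use fewer limits than Theorem 3.3.

**Definition 3.6.** Fix $H_1\ne\{0\}$, $H_2$, $N,M,k,\mathcal I$, the data $A,\gamma,h$, and the constants $\alpha_i,\mu_i,\delta$. Let $\mathcal P$ be the class of problems satisfying the standing assumptions in which:

- $Q_1$ is the closed unit ball, $\delta\|D\|^2<1$ and $\Gamma_0\ne\emptyset$;
- every $V_l$ is nonexpansive;
- every level in $\{0,\dots,k-1\}\setminus\mathcal I$ is regular.

For these problems $\Gamma_k\neq\emptyset$, because $\Gamma_0$ is bounded.

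A *query* names a point and one of the mappings $J_{i,r},D,D^*,U_i,S_j,V_l$. The *exact oracle* returns the value. A query to an *approximate oracle* also names a positive tolerance, and the oracle may be any rule that returns a vector within this tolerance of the value.

A *procedure* chooses queries deterministically from the earlier answers. For every problem in $\mathcal P$ and every oracle of the given kind, it stops after finitely many queries and returns a point of $H_1$. Its computations are otherwise unrestricted.

A *method of height $t$* is a family of procedures indexed by $(n_1,\dots,n_t)\in\mathbb N^t$. It *solves* $\mathcal P$ if, for every problem and oracle, the iterated weak limit $\lim_{n_t}\cdots\lim_{n_1}$ of its outputs exists and lies in $\Gamma_k$. Height $0$ means a single procedure.

**Theorem 3.7.** *Let $s=|\mathcal I|$.*

1) *With approximate oracles, the least height of a method solving $\mathcal P$ is $\min\{s+1,\dim H_1\}$.*

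2) *With the exact oracle, the least height is $s+1$ whenever $\dim H_1\ge s+2$.*

*In both cases the least height is attained by a method whose limits are strong and whose final value is $\varrho$.*

*Proof.* Claims 1 and 5 give the upper bounds, and Claims 2–4 give the lower bounds.

**Claim 1:** Height $s+1$ suffices.

Use Algorithm 3.1 with $\tau_n=0$. All its mappings have known Lipschitz bounds on $\mathcal P$, so a procedure can compute $\chi_n$ to within $1/n$. Theorem 3.3 applies.

**Claim 2:** Let $t\ge0$, and let $E_0,E_1\subset X$ be disjoint $\Sigma^0_{t+1}$ sets. There is a compact set $\mathcal K\subset X\times[0,1]^{t+1}$ with nonempty sections $\mathcal K(a)$, $a\in X$, and the following property. If $a\in E_i$, every point of $\mathcal K(a)$ that minimizes $(x_1,\dots,x_t)$ lexicographically has $x_{t+1}=i$.

We use induction on $t$. For $t=0$, take
$$\mathcal K=\big((X\setminus E_1)\times\{0\}\big)\cup\big((X\setminus E_0)\times\{1\}\big).$$

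Let $t\ge1$. For any countable family of $\Sigma^0_{t+1}$ sets, there are open sets $O_1,O_2,\dots$ such that each member is the preimage of a $\Sigma^0_t$ set under
$$\Lambda:X\to X,\qquad\Lambda(a)=(\mathbf 1_{O_j}(a))_{j\ge1}.$$
For $t=1$, write the members as countable unions of closed sets and let the $O_j$ be the complements of these closed sets. For $t>1$, write the members as countable unions of complements of $\Sigma^0_t$ sets, and apply the case $t-1$ to the latter sets.

Thus $E_i=\Lambda^{-1}(E_i')$ with $E_i'\in\Sigma^0_t$. By Lemma 2.7(2) we may make $E_0',E_1'$ disjoint. This leaves their preimages unchanged, since $E_0\cap E_1=\emptyset$. Let $\mathcal K'$ be the set given by the induction hypothesis for $E'_0,E'_1$, and define

$$\mathcal K=\Big\{\Big(a,\ \sum_{j\ge1}2^{-j}a'_j,\ y\Big):\ (a',y)\in\mathcal K',\ a'_j\ge\Lambda(a)_j\text{ for all }j\Big\}.\tag{3.9}$$

The condition $a'_j\ge\Lambda(a)_j$ says that $a\notin O_j$ or $a'_j=1$, so it is closed. Hence $\mathcal K$ is a continuous image of a compact set.

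For fixed $a$, the sum in (3.9) is minimized exactly at $a'=\Lambda(a)$. Minimizing the first coordinate over $\mathcal K(a)$ therefore leaves a copy of $\mathcal K'(\Lambda(a))$. The induction hypothesis now proves the claim.

**Claim 3:** If $t\le s$ and $\dim H_1\ge t+1$, no method of height $t$ solves $\mathcal P$ with approximate oracles.

Choose orthonormal vectors $e_1,\dots,e_{t+1}$. Identify $x\in[0,1]^{t+1}$ with $(t+2)^{-1}\sum x_ie_i\in Q_1$. Choose levels $j_0<\dots<j_t$ in $\mathcal I\cup\{k\}$.

To each nonexpansive $T:H_1\to H_1$ with $\emptyset\ne\mathrm{Fix}(T)\subset Q_1$, we attach a problem. Take $Q_2=H_2$, and let $D,F_i,g_i,\psi_i$ be zero. Put $S_1=T$ if $j_0=0$, and $V_{j_0}=T$ otherwise. Put $V_{j_i}x=x-e_i$ for $1\le i\le t$. Let all the remaining $U_i,S_j,V_l$ be the identity.

Every level other than $j_0,\dots,j_t$ is regular. Indeed, at level $0$ we have $R_0\ge\mathrm{dist}(\cdot,Q_1)$, and at an identity level we have $\Gamma_l=\Gamma_{l-1}$. So the problem belongs to $\mathcal P$. By Lemma 2.3, $\Gamma_{j_0}=\mathrm{Fix}(T)$. Thus $\Gamma_k$ is the set of lexicographic minimizers of $(x_1,\dots,x_t)$ on $\mathrm{Fix}(T)$.

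Take the inseparable pair $E_0,E_1$ of Lemma 2.7(3) and the corresponding set $\mathcal K$ of Claim 2. Write $a|m$ for the first $m$ digits of $a$, and put
$$L(a)=\mathrm{conv}\,\mathcal K(a),\qquad L_m(a)=\mathrm{conv}\bigcup_{a'|m=a|m}\mathcal K(a').$$
These sets are compact and convex, and $L_m(a)$ decreases with $m$. By compactness of $\mathcal K$, the union eventually lies in any given neighborhood of $\mathcal K(a)$. Hence $\bigcap_mL_m(a)=L(a)$.

The minimizers of a linear function on the convex hull of a compact set form the convex hull of its minimizers on that set. Applying this $t$ times, we obtain

$$a\in E_i\ \Longrightarrow\ x_{t+1}=i\ \text{ at every lexicographic minimizer of }(x_1,\dots,x_t)\text{ on }L(a).\tag{3.10}$$

Let $T_a=\sum_{m\ge1}2^{-m}P_{L_m(a)}$, so that $\mathrm{Fix}(T_a)=L(a)$. The $m$th partial sum depends only on $a|m$ and is uniformly within $2^{-m}$ of $T_a$. Answer each query to $T_a$ by this partial sum, with the least $m$ for which $2^{-m}$ is below the tolerance. Answer the other queries exactly.

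Each procedure makes finitely many queries, so its output is locally constant in $a$. If a method of height $t$ solved $\mathcal P$, the $(t+1)$st coordinate of its iterated limit would be a function of class $t$ on $X$. By (3.10), it would equal $i$ on $E_i$. This contradicts the choice of $E_0,E_1$.

**Claim 4:** If $t\le s$ and $\dim H_1\ge t+2$, no method of height $t$ solves $\mathcal P$ with the exact oracle.

Keep the notation of Claim 3 and add a coordinate $e_{t+2}$. A *state* $(T,Z,Y)$ consists of a nonempty compact convex set $Z\subset[0,1]^{t+2}$, a finite set $Y\subset H_1\setminus Z$, and a nonexpansive mapping $T:H_1\to H_1$ such that

$$T=I\text{ on }Z,\qquad\|Tx-p\|<\|x-p\|\quad\text{for }x\notin Z,\ p\in Z.\tag{3.11}$$

The initial state is $Z=[0,1]^{t+2}$, $T=P_Z$, $Y=\emptyset$.

*Updating a state.* Let $Z'\subset Z$ be nonempty, compact and convex. Define
$$T^\circ=T\ \text{ on }Y,\qquad T^\circ=(1-\epsilon)I+\epsilon P_{Z'}\ \text{ on }Z.$$
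The quantity $\|y-p\|-\|Ty-p\|$ is bounded below by a positive number on $Y\times Z$. So $T^\circ$ is nonexpansive on $Y\cup Z$ for small $\epsilon>0$. Extend it to $H_1$ by Kirszbraun's theorem. At the $j$th update, replace $T$ by
$$T'=(1-2^{-j})T+2^{-j}T^\circ.$$
Then $T'=T$ on $Y$, and $(T',Z',Y)$ is a state. The strict inequality in (3.11) comes from $T$ when $x\notin Z$, and from $T^\circ$ when $x\in Z\setminus Z'$. Between updates we may add to $Y$ any point outside the current set $Z$.

*Passing to the limit.* Consider an infinite sequence $(T_j,Z_j,Y_j)$ obtained in this way, and take $p\in Z_\infty=\bigcap_jZ_j$. Since $\|T_jx-T_{j-1}x\|\le2^{1-j}\|x-p\|$, the mappings $T_j$ converge pointwise to a nonexpansive mapping $T_\infty$. It agrees with $T_j$ on $Y_j$ and fixes $Z_\infty$.

The numbers $\Delta_j=\|x-p\|-\|T_jx-p\|$ satisfy $\Delta_j\ge(1-2^{-j})\Delta_{j-1}$. If $x\notin Z_\infty$, one of them is positive, and hence so is their limit. Thus $\mathrm{Fix}(T_\infty)=Z_\infty$.

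*Answering the queries.* List the procedures of a given method as $\mathcal A_1,\mathcal A_2,\dots$, with repetitions if necessary. For $a\in X$ we proceed in stages. Throughout, $Z$ is a product whose last factor is a nondegenerate compact interval $B$.

At stage $m$, first update $Z$ to $L_m(a)\times B$, and then run $\mathcal A_m$. Whenever it queries $T$ at a point $x$, shrink $B$ so that it omits the last coordinate of $x$, and update the state. Then add $x$ to $Y$ and answer with the current value $Tx$.

This run stops. Otherwise the limit mapping would define a problem in $\mathcal P$ on which $\mathcal A_m$ makes infinitely many queries.

Make all choices recursively along the binary tree, so that the first $m$ stages depend only on $a|m$. The limit over all stages is a nonexpansive mapping $T_a$ with $\mathrm{Fix}(T_a)=L(a)\times B_a$, where $B_a$ is a nonempty compact interval, possibly a point. It agrees with every answer given. Hence the output of $\mathcal A_m$ on the problem attached to $T_a$ depends only on $a|m$. The contradiction at the end of Claim 3 applies again.

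**Claim 5:** If $H_1=\mathbb R^d$, height $d$ suffices.

We first prove the following assertion by induction on $d$, for all $k\geq0$ at once.

> Let $\mathcal Y$ be separable and metrizable. Let $\Gamma_0(y)$, $y\in\mathcal Y$, be nonempty convex subsets of the closed unit ball of $\mathbb R^d$, with closed graph. Let $G_1,\dots,G_{k+1}$ be jointly continuous in $(y,x)$ and ism in $x$, with $G_{k+1}$ strongly monotone in $x$. Then the point $\varrho(y)$ obtained from the $k+1$ successive variational inequalities is a mapping of class $d$.

The case $d=0$ is trivial. For $d\ge1$ and $0\le l\le k$, put
$$Z_l(y)=\{x\in\Gamma_0(y):G_1(y,x)=\dots=G_l(y,x)=0\}.$$
These families have closed graphs, so the sets $\{y:Z_l(y)\ne\emptyset\}$ are closed. Partition $\mathcal Y$ according to the largest $l\le k$ with $Z_l(y)\neq\emptyset$. The finitely many pieces are $\Sigma^0_2$, so it suffices to treat one piece. On that piece $\Gamma_l=Z_l$, by Lemma 2.3.

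The mapping $y\mapsto Z_l(y)$ is of class $1$ for the Hausdorff metric. Indeed, for open $O$, the set $\{y:Z_l(y)\subset O\}$ is open, and $\{y:Z_l(y)\cap O\ne\emptyset\}$ is a countable union of closed sets. Let $\mathcal Y'$ be the set of pairs $(y,Z_l(y))$ with the product topology. It remains to show that $\varrho$ is of class $d-1$ on $\mathcal Y'$.

On $\mathcal Y'$ the set $Z_l$ varies continuously, so $\Gamma_{l+1}=\mathrm{VI}(G_{l+1},Z_l)$ has closed graph. If $l=k$, this set is $\{\varrho\}$, and $\varrho$ is continuous.

Suppose that $l<k$. By Lemma 2.3, $v=G_{l+1}(y,x)$ and $c=\langle v,x\rangle$ do not depend on the choice of $x\in\Gamma_{l+1}$. They are continuous on $\mathcal Y'$, by the closed graph and compactness. Also $v\ne0$, because $Z_{l+1}=\emptyset$. Thus $\Gamma_{l+1}$ lies in the hyperplane $\langle v,x\rangle=c$.

Locally on $\mathcal Y'$, parametrize this hyperplane by $x=cv/\|v\|^2+Ez$, where $E:\mathbb R^{d-1}\to v^\perp$ is a continuously varying linear isometry. In the variable $z$, the remaining operators are $E^*G_j(y,x)$, $j\ge l+2$. They are ism, and the last is strongly monotone. The induction hypothesis and a countable open cover show that $\varrho$ is of class $d-1$ on $\mathcal Y'$. This proves the assertion.

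For a problem in $\mathcal P$, let $T$ be the arithmetic mean of the nonexpansive mappings $J_{1,r_1}$, $I-\delta D^*(I-J_{2,r_1})D$, $W_i^1$ and $S_j$. Using (3.3) for the second mapping, we get $\mathrm{Fix}(T)=\Gamma_0$.

Let $\mathcal Y$ be the set of resulting tuples $(T,V_1,\dots,V_k)$, with the topology of pointwise convergence on $\mathbb Q^d$. For nonexpansive mappings this is locally uniform convergence. The mapping $A-\gamma h$ is ism, being strongly monotone and Lipschitz. By the assertion and Lemma 2.7(1), $\varrho$ is a $d$-fold iterated limit of continuous mappings $f_{n_1,\dots,n_d}:\mathcal Y\to\mathbb R^d$.

A procedure can approximate such a mapping $f$ to within $1/n_1$, as follows. For $j=1,2,\dots$, it evaluates the tuple at the first $j$ rational points with tolerance $1/j$. It stops when the values of $f$ on all compatible tuples in $\mathcal Y$ have diameter at most $1/n_1$, and returns one of these values. Continuity guarantees that it stops. These procedures form a method of height $d$ with final value $\varrho$. □

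**Remark 3.8.**

1) For $k=1$, Theorem 3.3 applies to the recursion of [1] without (1.3) and without conditions on successive differences of the parameters. Assumption 2 does keep the auxiliary parameters away from degenerate values. Under that assumption, Corollary 3.5 characterizes when the conclusion of [1, Theorem 3.3] holds.

2) Compared with the convergence theorem in [9], Theorem 3.3 allows any finite number of levels and pseudocontractive selection mappings, and it requires no knowledge of the exponents in (3.1).

3) For $s\ge1$, Theorem 3.3 gives an iterated limit rather than a single convergent sequence. Theorem 3.7 shows that no deterministic method can save even one limit when $\dim H_1\ge s+2$.

4) The method in Claim 5 is obtained by an existence argument. For the exact oracle and $2\le d=\dim H_1\le s+1$, our proof shows only that the least height is $d-1$ or $d$.

## 4. Application in compressed sensing

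Let $y=Bx+\epsilon$ be noisy measurements of a signal $x\in\mathbb R^d$. For $u>0$, the constrained LASSO problem is

$$\min\ \tfrac12\|Bx-y\|_2^2\quad\text{subject to}\quad\|x\|_1\le u.\tag{4.1}$$

Its formulation as a split feasibility problem requires an exact solution of $Bx=y$ in the constraint set. A hierarchy avoids this requirement, and it can also rank further criteria when (4.1) has several solutions.

Take $Q_1=\{x:\|x\|_1\le u\}$, make the other constraints trivial, and put $A=I$ and $h=0$. With a finite-difference matrix $L$, define
$$V_1x=x-B^\top(Bx-y),\qquad V_2=P_{\mathbb R^d_+},\qquad V_3=I-L^\top L.$$
Then $\Gamma_1$ is the solution set of (4.1). The set $\Gamma_2$ consists of the solutions closest to the nonnegative orthant, and $\Gamma_3$ consists of the minimizers of $\|Lx\|_2$ on $\Gamma_2$.

These sets are nonempty by compactness, and the data are semialgebraic. By Corollary 3.4, Algorithm 3.1 with $\mathcal I=\emptyset$ converges to the least-norm point of $\Gamma_3$ for every $B,y,L,u$. Its parameters do not depend on $\|B\|$ or $\|L\|$.

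## 5. Examples

The examples are analytical; we report no numerical experiments.

**Example 5.1.** Let $H_1=Q_1=\mathbb R$ and make all constraints trivial, so that $\Gamma_0=\mathbb R$. Take $k=1$, $V_1=U\equiv1$, $A=I$ and $h=0$. Then $\Gamma=\{1\}$.

For the summable weights of Corollary 3.5, we have $\chi_n\to0$ and
$$\frac{|t_n-u_n|}{\sigma_n\varphi_n}=|1-u_n|\to1.$$
Thus (1.3) fails and the limit is not a solution. With the parameters of Algorithm 3.1 and $\mathcal I=\emptyset$, the same recursion converges to $1$.

**Example 5.2.** With two hierarchical levels and no error bounds, even convergence of the distance to the solution set cannot be guaranteed.

Take the planar problems of Claim 3 in the proof of Theorem 3.7, with $t=1$, $S_1=T_a$ and $V_1x=x-e_1$. Add the level $V_2x=x-e_2$. Then $\Gamma_2$ is a single point, whose second coordinate is $i$ for $a\in E_i$.

Suppose that a sequence of procedures produced points $\chi_n$ with $\mathrm{dist}(\chi_n,\Gamma_2)\to0$ for all these problems and all approximate oracles. The limit of their second coordinates would be a function of class $1$ equal to $i$ on $E_i$, which is impossible. Theorem 3.3 with $\mathcal I=\{0,1\}$ nevertheless recovers each of these solutions as an iterated limit.

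## 6. Conclusions

We extended the inertial viscosity recursion of [1] to any finite number of hierarchical levels and removed its hypothesis on the iterates. For solvable problems, one strong limit suffices when all levels below the last satisfy Hölder error bounds, and each designated level without such a bound adds one limit. For nonexpansive selection mappings and constraints in the unit ball, this count is optimal among deterministic methods when $\dim H_1\ge s+2$. With approximate evaluations, the optimal count in every dimension is $\min\{s+1,\dim H_1\}$. Rates of convergence and lower bounds for randomized methods are not addressed here.
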